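# Combined Risk in Heterogeneous Domain Adaptation: Sharp Bounds for Halfspaces and Affine Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-supervised heterogeneous domain adaptation (SsHeDA), the combined risk depends on the feature transformations. Fang, Lu, Liu and Zhang identified this dependence as the obstacle to extending the homogeneous theory. We determine its size for binary halfspace classifiers on a $d$-dimensional latent space and arbitrary families of surjective affine transformations. Each family has a spectral angle $\Theta\in[0,\pi]$. Over transformations with discrepancy at most $\alpha>0$, the worst-case variation of the combined risk lies between $\Theta/\pi$ and $\Theta/\pi+2d\alpha$. This follows from an inequality that holds for every distribution and in which both constants are optimal. For noise-free problems that can be aligned exactly, the minimax error with $n$ source examples, $n$ unlabeled target examples and no target labels lies between $\Theta/(2\pi)$ and $\Theta/\pi+O(d^{3/2}/\sqrt n)$. Even when $\Theta=0$, saving labels is expensive. For positive diagonal transformations and $d\ge2$, a small error $\epsilon$ requires either $n=\Omega(d^2/\epsilon^2)$ or $\Omega(\min\{d/\epsilon,\ d^2/(n\epsilon^3)\})$ target labels.

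**Index Terms**—Transfer learning, combined risk, discrepancy distance, minimax lower bounds

## 1 Introduction

The classical domain adaptation bound controls the target risk by the source risk, a discrepancy between the marginals, and the *combined risk* $\Lambda$ [2], [3]. The first two terms can be estimated without target labels. When the domains share a feature space, the third is a constant of the problem.

In SsHeDA, the learner must first choose transformations $T_s,T_t$ into a common latent space, so $\Lambda$ becomes a function of that choice. Fang et al. [1, Theorem 2] showed that estimating this function uniformly can require as many target labels as estimating the target risk. They therefore used source and unlabeled data to discard incompatible transformations, and bounded the need for labels by the sample complexity of the remaining class [1, Theorems 3 and 4].

Two questions are left open by this analysis. How much can $\Lambda$ still vary once the misaligned transformations have been discarded? And how many labels can this save, at what cost in other data? We study both for halfspaces and surjective affine transformations, with no assumption on moments, margins or condition numbers. The contributions are as follows.

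1) We prove that every distribution $P$ on $\mathbb R^d$, halfspace $h$ and invertible affine map $M$ satisfy
$$P(h\ne h\circ M)\le \theta(M)/\pi+d\cdot d_{\mathcal H}(P,MP),$$
where $\theta(M)$ is the largest absolute argument of an eigenvalue of $M$. Both constants are optimal.

2) For every family of surjective affine transformations, we find the exact limit of the worst-case variation of $\Lambda$ as the alignment tolerance tends to zero.

3) We obtain a dichotomy for noise-free problems that can be aligned exactly. If $\Theta=0$, polynomially many source and unlabeled examples replace all target labels. If $\Theta>0$, order $1/\epsilon$ labels remain necessary for small $\epsilon$, however large the other samples are.

4) We prove a lower bound coupling the three sample sizes. For positive diagonal transformations, dividing the usual $d/\epsilon$ labels by a large factor $\kappa\le d$ requires order $\kappa d/\epsilon^2$ source examples, and as many target examples.

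Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 treats the combined risk, Section 5 derives a learning rule, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Domain Adaptation Theory

Ben-David et al. [4] showed that a small discrepancy does not by itself permit adaptation. Zhao et al. [5] showed that learning an invariant representation can produce a large combined risk, and Zhong et al. [6] studied how this term affects algorithms. Fang et al. [1] adapted the compatibility framework of Balcan and Blum [7] to heterogeneous domains.

### 2.2 Alignment Under Structured Shifts

Courty et al. [8] observed that optimal transport recovers a positive definite affine shift. The closest positive result is that of Flamary, Lounici and Ferrari [9], who prove finite-sample guarantees without target labels for such shifts. They assume sub-Gaussian data, covariance eigenvalues bounded above and below, and a Lipschitz loss and predictor. Gulrajani and Hashimoto [10] and Syrota et al. [11] give conditions on the data distribution under which an alignment is identifiable.

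### 2.3 Comparison With Existing Study

• *Results.* Our condition concerns only the transformation spaces, and it is both necessary and sufficient in our setting. The bounds hold uniformly over distributions under the 0–1 loss. For halfspaces and positive definite shifts, they need none of the distributional assumptions of [9]. The estimator of [9] is efficient, whereas we make no computational claim.

• *Techniques.* Lemma 1 is a discrete version of Voorhoeve's complex Rolle argument for exponential polynomials [12], [13], with the endpoint terms retained as in the Budan–Fourier theorem. The new step is that these endpoint terms are averages of disagreements between halfspaces, so their expectations are controlled by the discrepancy. The lower bounds use the methods of Le Cam and Assouad [14] on long, almost invariant chains of points, similar in spirit to the interleaved grids of [4].

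## 3 Problem Setting and Concepts

### 3.1 Problem Setting

The source, target and latent spaces are $\mathbb R^{d_1}$, $\mathbb R^{d_2}$ and $\mathbb R^d$. Labels lie in $\{0,1\}$, and $R_s,R_t$ are the 0–1 risks. The feature marginals are $P_s,P_t$, and $TP$ denotes the image of $P$ under $T$. The hypothesis space is
$$\mathcal H=\{\mathbf 1[u>0]:\ u:\mathbb R^d\to\mathbb R\text{ affine}\}.$$

Throughout, $\mathcal F_s$ and $\mathcal F_t$ are nonempty sets of **surjective affine maps** from $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ onto $\mathbb R^d$. We write $T=(T_s,T_t)\in\mathcal F=\mathcal F_s\times\mathcal F_t$. The letters $c,C$ denote positive absolute constants, division by zero gives $+\infty$, and the usual measurability conventions apply.

**Problem 1.** *Call a pair of domains* exactly transferable *if some $T\in\mathcal F$ and $h\in\mathcal H$ satisfy*
$$T_sP_s=T_tP_t,\qquad R_s(h\circ T_s)=R_t(h\circ T_t)=0.$$
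*A learner receives $n_s$ labeled source examples, $n_u$ unlabeled target examples and $n_l$ labeled target examples, all independent. It may be randomized and may return any classifier $\hat g$. The minimax error is*
$$\mathcal E(n_s,n_u,n_l)=\inf_{\text{learners}}\ \sup_{\text{exactly transferable pairs}}\mathbb E\,R_t(\hat g).$$

This is the most favorable case of [1, Theorem 5], in which $\alpha_{\min}=0$. Theorems 1, 2(a) and 3 below do not assume exact transferability.

### 3.2 Concepts

• *Discrepancy and Combined Risk.* As in [1, Eqs. (1) and (5)], let
$$d_{\mathcal H}(P,Q)=\sup_{h,h'\in\mathcal H}|P(h\ne h')-Q(h\ne h')|,$$
$$\Delta(T)=d_{\mathcal H}(T_sP_s,T_tP_t),\qquad \Lambda(T)=\inf_{h\in\mathcal H}\big(R_s(h\circ T_s)+R_t(h\circ T_t)\big).$$
The discrepancy satisfies the triangle inequality and is at most the total variation distance. It is unchanged when one invertible affine map is applied to both arguments. Comparing the two constant classifiers shows that $\Lambda\le1$.

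• *Spectral Angle.* A bar denotes the linear part of an affine map.

**Definition 1.** *For an invertible affine map $M$ of $\mathbb R^d$, let $\theta(M)\in[0,\pi]$ be the maximum of $|\arg\lambda|$ over the eigenvalues $\lambda$ of $\bar M$.*

*Let $T,T'\in\mathcal F$. If $\ker\bar T_s=\ker\bar T_s'$ and $\ker\bar T_t=\ker\bar T_t'$, there are unique invertible affine maps $A,B$ with $T_s'=AT_s$ and $T_t'=BT_t$. In this case set $\theta(T,T')=\theta(A^{-1}B)$. Otherwise set $\theta(T,T')=\pi$. The* spectral angle *of $\mathcal F$ is*
$$\Theta=\sup_{T,T'\in\mathcal F}\theta(T,T').$$

The function $\theta(T,T')$ is symmetric, because $AB^{-1}$ is conjugate to $(A^{-1}B)^{-1}$.

**Example 1.** Fix surjective affine maps $\Pi_s,\Pi_t$ onto $\mathbb R^d$.

- Let $\mathcal F_s=\{\Pi_s\}$, and let $\mathcal F_t$ consist of the maps $B\Pi_t+b$ with $B$ symmetric positive definite. Then $\Theta=0$, since a product of two such matrices has positive spectrum.
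- If each of $\Pi_s,\Pi_t$ may be followed by any lower triangular map with positive diagonal, then again $\Theta=0$.
- If two members of $\mathcal F_t$ have linear parts with different kernels, then $\Theta=\pi$.

## 4 Theoretical Analysis of the Combined Risk

### 4.1 The Basic Inequality

**Theorem 1.** *For every probability distribution $P$ on $\mathbb R^d$, every invertible affine map $M$ and every $h\in\mathcal H$,*
$$P(h\ne h\circ M)\le\frac{\theta(M)}{\pi}+d\cdot d_{\mathcal H}(P,MP).\tag{1}$$

The left side depends on the joint law of $(z,Mz)$, which unpaired samples do not reveal directly. The right side uses only the two marginals and the arguments of the eigenvalues. Neither the moduli of the eigenvalues nor the Jordan structure enters.

### 4.2 The Size of the Obstacle

**Theorem 2.** *Let $T,T'\in\mathcal F$.*

*(a) For all source and target domains,*
$$|\Lambda(T)-\Lambda(T')|\le\frac{\theta(T,T')}{\pi}+d\,\big(\Delta(T)+\Delta(T')\big).\tag{2}$$

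*(b) For every $\eta>0$, there are domains with $\Lambda(T)=\Delta(T)=0$, $\Delta(T')\le\eta$ and $\Lambda(T')\ge\theta(T,T')/\pi-\eta$.*

*(c) Suppose $T=(I,I)$ and $T'=(I,\operatorname{diag}(2,\dots,d+1))$, so that $\theta(T,T')=0$. For every integer $L\ge d$, there are domains with*
$$\Lambda(T)=\Delta(T)=0,\qquad \Delta(T')=\frac1{L+1},\qquad \Lambda(T')=\frac d{L+1}.$$

By (b), the angle term cannot be reduced for any pair of transformations, even at the price of a larger coefficient on $\Delta$. By (c), the coefficient $d$ cannot be reduced. The derivation of (2) from (1) preserves both constants, so they are optimal in (1) as well. Parts (a) and (b) immediately give the following.

**Corollary 1.** *For $\alpha>0$, let $\operatorname{osc}(\alpha)$ be the supremum of $|\Lambda(T)-\Lambda(T')|$ over all domains and all $T,T'\in\mathcal F$ with $\Delta(T),\Delta(T')\le\alpha$. Then*
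$$\Theta/\pi\le\operatorname{osc}(\alpha)\le\Theta/\pi+2d\alpha .$$

**Remark 1.** When $\Theta=0$, the obstacle of [1, Section 4.3] disappears on the well-aligned transformations. There $\Lambda$ is almost constant, as in the homogeneous theory. When $\Theta>0$, a variation of $\Theta/\pi$ survives every positive tolerance.

## 5 From the Inequality to a Learning Rule

Let $\widehat\Delta(T)$ be the discrepancy between the transformed empirical marginals of the source and unlabeled samples. Theorem 2 suggests the rule
$$(\hat h,\widehat T)\in\arg\min_{h\in\mathcal H,\ T\in\mathcal F}\ \widehat R_s(h\circ T_s)+(d+1)\widehat\Delta(T).\tag{3}$$
The objective takes finitely many values, so a minimizer exists. After division by $d+2$, it is an empirical transfer error rate in the sense of [1, Definition 4].

**Theorem 3.** *Let $n=\min\{n_s,n_u\}\ge1$. For arbitrary domains, rule (3) satisfies*
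$$\mathbb E\,R_t(\hat h\circ\widehat T_t)\le\inf_{h,T}\Big[R_s(h\circ T_s)+\Lambda(T)+(2d+1)\Delta(T)\Big]+\frac\Theta\pi+C\sqrt{\frac{d^3}{n}}.$$

The combined risk here is evaluated at the best transformation rather than at the learned one. The infimum vanishes for exactly transferable domains.

A learner may also ignore the source and apply the one-inclusion predictor to halfspaces of $\mathbb R^{d_2}$. On a realizable problem, its expected error is at most the VC dimension divided by $n_l+1$ [15]. Hence
$$\mathcal E(n_s,n_u,n_l)\le\min\Big\{\frac\Theta\pi+C\sqrt{\frac{d^3}n},\ \ \frac{d_2+1}{n_l+1}\Big\}.\tag{4}$$

## 6 Limits on Reducing the Need for Labeled Target Data

### 6.1 The Angle Cannot Be Avoided

**Theorem 4.** *(a) For every $\mathcal F$ and all finite sample sizes,*
$$\mathcal E(n_s,n_u,0)\ge\frac{\Theta}{2\pi},\qquad \mathcal E(n_s,n_u,n_l)\ge\frac1{2e}\min\Big\{\frac\Theta\pi,\frac1{n_l+1}\Big\}.$$

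*(b) For $d_1=d_2=d\ge2$ and every $\Theta\in[0,\pi]$, some family with spectral angle $\Theta$ satisfies, for all sample sizes,*
$$\mathcal E(n_s,n_u,n_l)\ge\frac14\min\Big\{\frac\Theta\pi,\frac{\lfloor d/2\rfloor}{2n_l}\Big\}.$$

**Remark 2.** By (4) and part (a), the minimax error without target labels tends to zero if and only if $\Theta=0$. For fixed dimensions and $n_s,n_u\to\infty$, it is optimal up to a constant factor to use either rule (3) alone or the target labels alone. Part (b) shows that, in this limit, the dimension factor in (4) is needed in general.

### 6.2 The Cost of Saving Labels at Angle Zero

**Theorem 5.** *Let $d\ge2$, and let $\Pi_s,\Pi_t$ be the projections onto the first $d$ coordinates. Suppose $\Pi_s\in\mathcal F_s$, and $D\Pi_t\in\mathcal F_t$ for every positive diagonal matrix $D$. With $n=\min\{n_s,n_u+n_l\}\ge1$,*
$$\mathcal E(n_s,n_u,n_l)\ge c\min\Big\{1,\ \frac d{\sqrt n},\ \Big(\frac{d^2}{n\,n_l}\Big)^{1/3},\ \frac d{n_l}\Big\}.\tag{5}$$
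*For $n_l=0$, the bound already holds for $\mathcal F_s=\{\Pi_s\}$ and $\mathcal F_t=\{\Pi_t,\operatorname{diag}(1,\dots,d)\Pi_t\}$.*

**Remark 3.** Take $c\le1$ in (5). Suppose $\epsilon<c$ and $n\le\kappa d/\epsilon^2$, where $1\le\kappa<c^2d$. Then expected error $\epsilon$ requires
$$n_l\ge c^3\,\frac{d}{\kappa\epsilon}.$$
For the diagonal family itself, $O(d/\epsilon)$ labels suffice with no source at all. The sample sizes that [1, Example 1] uses to estimate compatibility correspond, at constant confidence, to $\kappa=O(\log(d/\epsilon))$. At those sizes, and for $d\ge C\log(d/\epsilon)$, no learner saves more than a logarithmic factor of labels in the worst case. With $O(d^3/\epsilon^2)$ source and unlabeled examples, rule (3) saves all of them.

For families of bounded size, the term $d/\sqrt n$ in (5) is attained.

**Theorem 6.** *Suppose $\Theta=0$, $|\mathcal F_s|=1$ and $\mathcal F_t$ is finite. With $n=\min\{n_s,n_u\}\ge2$,*
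$$\mathcal E(n_s,n_u,0)\le Cd\sqrt{\log(2|\mathcal F_t|)/n}.$$

Thus the two-element family of Theorem 5 has label-free sample complexity of order exactly $d^2/\epsilon^2$.

## 7 Conclusion and Future Works

For binary halfspaces and surjective affine transformations, the spectral angle determines how much the combined risk can vary among well-aligned transformations. On exactly transferable problems, it also determines the limiting label-free minimax error within a factor of two.

Three questions remain open. For the full diagonal, triangular and positive definite families, our label-free sample bounds are $\Omega(d^2/\epsilon^2)$ and $O(d^3/\epsilon^2)$, and we have not closed this gap. We do not know whether an inequality like (1) holds for the smaller disparity distance of [1, Definition 1]. Finally, we do not know whether an efficient algorithm attains Theorem 3.

## Appendix A: Proof of Theorem 1

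Let $\omega$ be uniform on the complex unit circle. For $a,b\in\mathbb C$, define
$$\angle(a,b)=\Pr_\omega\big(\mathbf 1[\operatorname{Re}\omega a>0]\ne\mathbf 1[\operatorname{Re}\omega b>0]\big).$$
This is a pseudometric. For nonzero $a,b$, it equals their angle divided by $\pi$. For all $a,b$ and all nonzero $\mu,\mu'$,
$$\angle(\mu a,\mu b)=\angle(a,b),\qquad \angle(\mu a,\mu'a)\le|\arg\mu-\arg\mu'|/\pi,\tag{6}$$
$$\angle(a,b)=\angle(a,a+b)+\angle(a+b,b).\tag{7}$$
Identity (7) holds because, for real $x,y$, the value $\mathbf 1[x+y>0]$ lies between $\mathbf 1[x>0]$ and $\mathbf 1[y>0]$.

Theorem 1 is trivial if $\theta:=\theta(M)=\pi$, so assume $\theta<\pi$. The operator $u\mapsto u\circ M$ acts on the $(d+1)$-dimensional space of affine functions. Its eigenvalues are $1$ and those of $\bar M$, and none lies in $(-\infty,0]$.

For every integer $N\ge1$, this operator therefore has a principal $N$th root $S$, which is real and is a polynomial in the operator [16, Theorem 7.2]. The eigenvalues of $S$ are the principal roots of the original eigenvalues, and $S$ fixes the constants. List these eigenvalues with multiplicity as $\mu_0,\dots,\mu_d$, ordered by their arguments $\varphi_i$. The spectrum is closed under conjugation, so
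$$-\theta/N=\varphi_0\le\dots\le\varphi_d=\theta/N .$$

Given a real affine function $u$, define complex affine functions by $u_0=u$ and $u_{i+1}=(S-\mu_i)u_i$. The Cayley–Hamilton theorem gives $u_{d+1}=0$. Put
$$V(z)=\sum_{i=0}^{d-1}\angle\big(\mu_iu_i(z),\,u_{i+1}(z)\big)\in[0,d].\tag{8}$$

**Lemma 1.** *For every $z\in\mathbb R^d$,*
$$\sum_{j=0}^{N-1}\angle\big(\mu_0(S^ju)(z),\,(S^{j+1}u)(z)\big)\le\frac{2\theta}\pi+V(z)-V(Mz).\tag{9}$$

*Proof.* Write $a_{i,j}=(S^ju_i)(z)$, so that $a_{i,j+1}=\mu_ia_{i,j}+a_{i+1,j}$. Set
$$D_{i,j}=\angle(\mu_ia_{i,j},a_{i,j+1}),\qquad W_{i,j}=\angle(\mu_ia_{i,j},a_{i+1,j}).$$
By (7), $\angle(a_{i,j+1},a_{i+1,j})=W_{i,j}-D_{i,j}$. For $i<d$, the triangle inequality and (6) give
$$\begin{aligned}W_{i,j+1}&\le\angle(\mu_ia_{i,j+1},\mu_ia_{i+1,j})+\angle(\mu_ia_{i+1,j},\mu_{i+1}a_{i+1,j})+\angle(\mu_{i+1}a_{i+1,j},a_{i+1,j+1})\\&\le W_{i,j}-D_{i,j}+\frac{\varphi_{i+1}-\varphi_i}{\pi}+D_{i+1,j}.\end{aligned}$$
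Since $u_{d+1}=0$, we have $D_{d,j}=0$. Summing over $i<d$ yields
$$D_{0,j}\le\frac{2\theta}{N\pi}+\sum_{i<d}(W_{i,j}-W_{i,j+1}).$$
Now sum over $j<N$. We have $\sum_{i<d}W_{i,0}=V(z)$, and $\sum_{i<d}W_{i,N}=V(Mz)$ because $S^Nu_i=u_i\circ M$. ∎

*Proof of Theorem 1.* Let $h=\mathbf 1[u>0]$. Suppose first that, for every $N$ and every $0\le j\le N$, the real number $(S^ju)(z)$ is nonzero $P$-almost surely.

A term on the left of (9) then equals $\theta/(N\pi)$ if $(S^ju)(z)$ and $(S^{j+1}u)(z)$ have the same sign. Otherwise it equals $1-\theta/(N\pi)$. If $h(z)\ne h(Mz)$, the second case occurs at least once. Subtracting $\theta/\pi$ from both sides of (9), we obtain for $N\ge3$, almost surely,
$$(1-2/N)\,\mathbf 1[h(z)\ne h(Mz)]\le\theta/\pi+V(z)-V(Mz).$$
Each of the $d$ summands in (8) is an average over $\omega$ of functions $\mathbf 1[h'\ne h'']$ with $h',h''\in\mathcal H$. Therefore
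$$\mathbb E_PV-\mathbb E_{MP}V\le d\cdot d_{\mathcal H}(P,MP).$$
Integrating and letting $N\to\infty$ proves (1) in this case.

For general $u$, note that $S^j(u-b)=S^ju-b$ for constants $b$. There are countably many pairs $(N,j)$, so $u-b$ satisfies the supposition for all but countably many $b$. Let $b\downarrow0$ through admissible values. Then $\mathbf 1[u>b]\to h$ pointwise, and bounded convergence completes the proof. ∎

## Appendix B: Proof of Theorem 2

*Part (a).* Since $0\le\Lambda\le1$, we may assume $\theta(T,T')<\pi$. Take $A,B$ from Definition 1, and put $M=A^{-1}B$ and $P=T_tP_t$. Affine invariance gives
$$d_{\mathcal H}(P,MP)\le d_{\mathcal H}(P,T_sP_s)+d_{\mathcal H}(AT_sP_s,BP)=\Delta(T)+\Delta(T').$$
For $h\in\mathcal H$, let $h'=h\circ A^{-1}$. Then $h'\circ T_s'=h\circ T_s$ and $h'\circ T_t'=h\circ M\circ T_t$. Hence
$$\Lambda(T')\le R_s(h\circ T_s)+R_t(h\circ T_t)+P(h\ne h\circ M).$$
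Apply Theorem 1, take the infimum over $h$, and then exchange $T$ and $T'$. ∎

For the other parts, call $(s_j,t_j)_{j=0}^L$ a *chain* if
$$T_ss_j=T_tt_j\quad(0\le j\le L),\qquad T_t't_j=T_s's_{j+1}\quad(0\le j<L).$$
We say that $(h,h')$ *labels the chain by* $(y_j)$ if $h(T_ss_j)=h'(T_s's_j)=y_j$ for all $j$.

**Lemma 2.** *For all $T,T'\in\mathcal F$ and $L\ge1$, there are $h,h'\in\mathcal H$ that label one chain by zeros and another by a sequence with at least $L\theta(T,T')/\pi$ changes.*

*Proof.* We first find $\lambda\ne0$ with $|\arg\lambda|=\theta(T,T')$, complex vectors $p,q$, and real row vectors $w,w'$ such that
$$\bar T_sp=\bar T_tq,\qquad \bar T_t'q=\lambda\bar T_s'p,\qquad \zeta:=w\bar T_sp=w'\bar T_s'p\ne0.\tag{10}$$

If the kernels agree on both sides, take an eigenpair $(\lambda,z)$ of $\bar A^{-1}\bar B$ that attains the angle. Choose $p,q$ with $\bar T_sp=\bar T_tq=z$. Choose $w$ with $wz\ne0$, and set $w'=w\bar A^{-1}$.

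Otherwise take $\lambda=-1$. The real solutions $(p,q)$ of the first two equations form a space $U$ of dimension at least $d_1+d_2-2d$. Suppose $\bar T_sp=0$ throughout $U$. Then $U\subseteq\ker\bar T_s\times\ker\bar T_t$, and the dimensions force equality. Substituting $(p,0)$ and $(0,q)$ into the second equation gives $\ker\bar T_s\subseteq\ker\bar T_s'$ and $\ker\bar T_t\subseteq\ker\bar T_t'$. By surjectivity the kernels then agree, a contradiction.

Symmetrically, $\bar T_s'p$ does not vanish throughout $U$. A real vector space is not a union of two proper subspaces, so some $(p,q)\in U$ has both $\bar T_sp\ne0$ and $\bar T_s'p\ne0$. Choose $w,w'$ with $w\bar T_sp=w'\bar T_s'p=1$. This establishes (10).

Surjectivity lets us construct some chain $(s_j^0,t_j^0)$ recursively. Take $h(z)=\mathbf 1[wz>b]$ and $h'(z)=\mathbf 1[w'z>b]$, with $b$ so large that this chain is labeled by zeros. By (10), for any $\rho>0$ and $|\omega|=1$, the points
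$$s_j=s_j^0+\rho\operatorname{Re}(\omega\lambda^jp),\qquad t_j=t_j^0+\rho\operatorname{Re}(\omega\lambda^jq)$$
also form a chain.

For uniform $\omega$, the numbers $\operatorname{Re}(\omega\lambda^j\zeta)$, $0\le j\le L$, are almost surely nonzero. Their expected number of sign changes is $L|\arg\lambda|/\pi$. Fix an $\omega$ for which they are nonzero and have at least that many changes. For large $\rho$, the pair $(h,h')$ labels the new chain by $y_j=\mathbf 1[\operatorname{Re}(\omega\lambda^j\zeta)>0]$. ∎

*Part (b).* Given a labeled chain with $k$ changes, let the source be uniform on the pairs $(s_j,y_j)$ and the target uniform on the pairs $(t_j,y_j)$, counted with multiplicity. Then $\Lambda(T)=\Delta(T)=0$.

Under $T'$, target point $j$ coincides with source point $j+1$. Each change of label therefore forces an error at one of these two indices, and
$$\Delta(T')\le\frac1{L+1},\qquad \Lambda(T')\ge\frac{k}{L+1}.\tag{11}$$
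Apply Lemma 2 with $L$ large. ∎

*Part (c).* Use the chain $s_j=t_j=(2^j,\dots,(d+1)^j)$. The Vandermonde matrix with nodes $1,\dots,d+1$ is invertible, so some affine $u$ has $u(s_j)=(-1)^j$ for $0\le j\le d$. With $h=h'=\mathbf 1[u>0]$, we get $k\ge d$ in (11). Part (a) gives $\Lambda(T')\le d\,\Delta(T')$, which forces the stated equalities. ∎

## Appendix C: Proofs of Theorems 3 and 6

We use the following standard bound [17, Chapter 8]. For a class of sets of VC dimension $v\ge1$, the expected supremum of the differences between empirical and true probabilities, from $n$ examples, is at most $C\sqrt{v/n}$.

*Proof of Theorem 3.* The claim is trivial for $\Theta=\pi$. Otherwise the maps on each side share a kernel, so $\mathcal H\circ\mathcal F_s$ and $\mathcal H\circ\mathcal F_t$ have VC dimension $d+1$. Their classes of pairwise disagreement sets have VC dimension $O(d)$.

Let $J(h,T)=R_s(h\circ T_s)+(d+1)\Delta(T)$, and let $\widehat J$ be its empirical version. Then $\xi=\sup|\widehat J-J|$ satisfies $\mathbb E\xi\le C\sqrt{d^3/n}$.

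The classical bound [2] states that $R_t(h\circ T_t)\le R_s(h\circ T_s)+\Delta(T)+\Lambda(T)$. Apply it to $(\hat h,\widehat T)$ and use (2). For any $(h,T)$,
$$\begin{aligned}R_t(\hat h\circ\widehat T_t)&\le J(\hat h,\widehat T)+\Lambda(T)+d\,\Delta(T)+\Theta/\pi\\&\le J(h,T)+2\xi+\Lambda(T)+d\,\Delta(T)+\Theta/\pi.\end{aligned}$$
Take expectations and then the infimum. ∎

*Proof of Theorem 6.* Let $\mathcal F_s=\{T_s\}$. Choose $\hat h=\mathbf 1[u>0]$ such that $\hat h\circ T_s$ is consistent with the first half of the source sample. Then $\mathbb E R_s(\hat h\circ T_s)\le C\sqrt{d/n}$. Condition on this half.

At most $|\mathcal F_t|^2$ maps $M$ satisfy $T_t'=MT_t$ for some $T_t,T_t'\in\mathcal F_t$, and each has $\theta(M)=0$. Let $V_M$ be the function (8) built from $u$ and $M$ with $N=1$. If exactly one of two real numbers is positive, their $\angle$-distance is at least $1/2$. Since $\mu_0>0$, Lemma 1 gives
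$$\mathbf 1[\hat h(z)\ne\hat h(Mz)]\le2\big(V_M(z)-V_M(Mz)\big).\tag{12}$$

Put $G(M,T_t)=\mathbb E_{T_sP_s}V_M-\mathbb E_{T_tP_t}V_M$. Estimate it by $\widehat G$, using the remaining source examples and the unlabeled sample. Hoeffding's inequality and a union bound show that $\xi=\max|\widehat G-G|$ satisfies
$$\mathbb E\xi\le Cd\sqrt{\log(2|\mathcal F_t|)/n}.$$

Choose $\widehat T_t$ to minimize $\max_M|\widehat G(M,T_t)|$. The true map $T_t^*$ has $G(\cdot,T_t^*)=0$, so $\max_M|G(M,\widehat T_t)|\le2\xi$. Write $\widehat T_t=MT_t^*$, and integrate (12) against $T_t^*P_t=T_sP_s$. This gives
$$R_t(\hat h\circ\widehat T_t)\le R_t(\hat h\circ T_t^*)+4\xi=R_s(\hat h\circ T_s)+4\xi,$$
where the equality uses exact transferability. Take expectations. ∎

## Appendix D: Proofs of Theorems 4 and 5

*Proof of Theorem 4(a).* Assume $\Theta>0$. Fix $0<\beta<\Theta/\pi$, and choose $T,T'$ with $\theta(T,T')/\pi\ge\beta$. Take the two chains of Lemma 2. Select the second with probability $\gamma$ and the first otherwise, and draw $j$ uniformly from $\{0,\dots,L-1\}$. Choose $\gamma$ so that $\Pr(y_j\ne y_{j+1})=\beta$. Define two problems:

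- In the first, source examples have the law of $(s_j,y_j)$, and target examples have the law of $(t_j,y_j)$.
- In the second, source examples have the law of $(s_{j+1},y_{j+1})$, and target examples have the law of $(t_j,y_{j+1})$.

They are exactly transferable through $(h,T)$ and $(h',T')$, respectively. Their target marginals coincide, and the two target risks of any classifier sum to at least $\beta$.

The source laws are within $1/L$ in total variation, and the labeled target laws are within $\beta$. The laws of the full data therefore share mass at least $(1-1/L)^{n_s}(1-\beta)^{n_l}$. Letting $L\to\infty$ gives
$$\mathcal E\ge\tfrac12\beta(1-\beta)^{n_l}.$$
For $n_l=0$, let $\beta\uparrow\Theta/\pi$. In general, let $\beta\uparrow\min\{\Theta/\pi,1/(n_l+1)\}$ and use $(1-\beta)^{n_l}\ge1/e$. ∎

The remaining proofs use Assouad's argument in the following form. Consider problems indexed by $\sigma\in\{0,1\}^r$, and $r$ disjoint regions of the target space. Suppose that whenever two indices differ only in coordinate $i$:

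- the errors of any classifier on region $i$, in the two problems, sum to at least $\tau$;
- the laws of the full data are within $1/2$ in total variation.

Then $\mathcal E\ge r\tau/4$. Indeed, pairing the indices along coordinate $i$ shows that region $i$ contributes at least $\tau/4$ to the risk averaged over $\sigma$.

*Proof of Theorem 4(b).* Let $r=\lfloor d/2\rfloor$ and $\mathcal F_s=\{I\}$. Let $\mathcal F_t$ consist of the maps that rotate $r$ disjoint coordinate planes by separate angles in $[0,\Theta]$ and fix any remaining coordinate. The spectral angle is $\Theta$.

Let both marginals be uniform on the union of the $r$ unit circles. Let $h$ indicate that the sum of the first coordinates of the planes is positive. Label the source by $h$ and the target by $h\circ M_\sigma$, where $M_\sigma$ rotates plane $i$ by $\sigma_i\vartheta$ and $\vartheta=\min\{\Theta,\pi r/(2n_l)\}$.

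Changing $\sigma_i$ changes only the target labels, on a part of circle $i$ of mass $\tau=\vartheta/(\pi r)$. The data laws differ by at most $n_l\tau\le1/2$. Hence $\mathcal E\ge\vartheta/(4\pi)$. ∎

*Proof of Theorem 5.* All points below lie in $\mathbb R^d$ and are padded with zeros in the two feature spaces.

*Step 1 (Points and labels).* Fix an integer $1\le r\le d/2$, and put $m=\lfloor d/r\rfloor\ge2$. Let $L$ be the least multiple of $4$ with
$$L\ge\max\{2m,\ 13\sqrt{n/r},\ 32mn_l/r\}.\tag{13}$$
Take $r$ disjoint blocks of $m$ coordinates. For $j\in\mathbb Z$, let $z_{i,j}$ equal $(1^j,\dots,m^j)$ on block $i$ and zero elsewhere.

By Vandermonde interpolation, some $f(x)=\sum_{a=1}^mw_aa^x$ satisfies $f(j)=(-1)^j$ at $m$ consecutive integers in $[L/4,3L/4]$. A nonzero sum of $m$ real exponentials has at most $m-1$ real zeros. Thus, for $y_j=\mathbf 1[f(j)>0]$, the set $K=\{j:y_j\ne y_{j+1}\}$ has exactly $m-1$ elements. Each $j\in K$ has $j,j+1\in[L/4,3L/4]$.

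Repeating the weights $w_a$ on every block gives a halfspace $h$ with $h(z_{i,j})=y_j$. Let $M_\sigma$ act as $\operatorname{diag}(1,\dots,m)^{\sigma_i}$ on block $i$, and as the identity on any remaining coordinates. Then $M_\sigma z_{i,j}=z_{i,j+\sigma_i}$. Label the source by $h$ and the target by $h\circ M_\sigma$.

*Step 2 (Marginals).* Let $q_j=(2/L)\sin^2(\pi j/L)$ for $0\le j\le L$, and $q_j=0$ otherwise. These weights sum to one and lie in $[1/L,2/L]$ for $j\in[L/4,3L/4]$. Since the sine is 1-Lipschitz,
$$\sum_j(\sqrt{q_{j+1}}-\sqrt{q_j})^2\le2\pi^2/L^2.$$

- If $n=n_s$, give $z_{i,j}$ target mass $q_j/r$ and source mass $q_{j-\sigma_i}/r$.
- Otherwise, give it source mass $q_j/r$ and target mass $q_{j+\sigma_i}/r$.

In both cases $M_\sigma P_t=P_s$, so the problem is exactly transferable. Exactly $n$ of the observed examples have a feature marginal that depends on $\sigma$.

*Step 3 (Neighboring problems).* Write $H^2(\nu,\nu')=\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2$. This quantity is subadditive over independent observations, and total variation is at most $H$.

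Change one coordinate $\sigma_i$. The change of marginal contributes at most $2\pi^2/(rL^2)$ for each of $n$ examples. The target labels change only at the points $z_{i,j}$ with $j\in K$, which adds at most $4m/(rL)$ for each labeled target example. By (13), the full data laws satisfy
$$H^2\le\frac{2\pi^2n}{rL^2}+\frac{4mn_l}{rL}\le\frac{2\pi^2}{169}+\frac18<\frac14 .$$
Each of these $m-1$ points has target mass at least $1/(rL)$ in both problems, with opposite labels. Assouad's argument applies with $\tau=(m-1)/(rL)$. Since $m-1\ge m/2$, $m\ge d/(2r)$, and $L$ is at most twice the right side of (13),
$$\mathcal E\ge\frac{m-1}{4L}\ge c\min\Big\{1,\frac d{\sqrt{rn}},\frac r{n_l}\Big\}.\tag{14}$$

*Step 4 (Choice of $r$).* Put $r_*=(dn_l/\sqrt n)^{2/3}$. If $r_*<1$, take $r=1$. Then (14) gives $c\min\{1,d/\sqrt n\}$. This case includes $n_l=0$ and uses only the two maps named in the theorem.

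If $r_*\ge1$, take $r=\lfloor\min\{r_*,d/2\}\rfloor$. Then
$$\frac d{\sqrt{rn}}\ge\frac r{n_l}\ge\frac14\min\Big\{\Big(\frac{d^2}{n\,n_l}\Big)^{1/3},\frac d{n_l}\Big\},$$
and (5) follows from (14). ∎
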